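# DCM Bandits Without Duplicates: The Optimal Fraction of Reward under Action and Reward Asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiplayer Dependent Click Model (DCM) bandits, each of $M$ players supplies one coordinate of every item in a list of $K$ distinct joint items. Wang, Shih and Chang give sublinear regret bounds when actions are hidden, feedback is private, or both, and they ask for lower bounds. We show that under both asymmetries, every protocol that keeps the items distinct has linear regret. For fixed $M\ge2$, equal termination probabilities and at least $K$ items per player, the largest fraction of the optimal reward that such a protocol can guarantee is

$$(1+o(1))\left(\frac{(M-1)\log\log K}{\log K}\right)^{M-1}\qquad(K\to\infty).$$

With logarithmically many players the fraction is polynomially small. Under either asymmetry alone it is $1$. If a duplicate is tolerated with probability $\delta\le1/T$, sublinear regret is possible exactly when $\log(1/\delta)=o(T)$.

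**Index Terms:** multiplayer bandits, dependent click model, information asymmetry, lower bounds, zero-error coordination, universal trees

## I. Introduction

Cascading bandits [2] and DCM bandits [3] learn a ranked list of distinct items from clicks. Wang, Shih and Chang [1] divide this task among $M$ players, each of whom chooses one coordinate of every displayed item. They consider hidden actions (Problem A), private feedback (Problem B), and both together (Problem C). They give sublinear regret bounds for all three and leave lower bounds open.

Distinctness is easy for a single agent to enforce. In Problem C, however, no player sees the list, and players who follow different rankings can jointly show the same item twice. The algorithm `mMDSEE-TopK` of [1] can do this. Such a list lies outside the action set of the model, and the analysis counts it as an ordinary mistake. We show that no algorithm with sublinear regret can avoid these lists, and we determine how much reward can be earned without them.

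**Our Contribution.**

- **Linear regret.** In Problem C with $L$ items per player, duplicate-free protocols have linear regret for all $M\ge2$ and $2\le K\le L^M-2$. They may use shared randomness and may signal through the clicks.
- **The optimal fraction of reward.** For equal termination probabilities and fixed $M$, we find this fraction with its leading constant. We also bound it uniformly in $M$.
- **Rare duplicates.** Reducing the probability of a duplicate to $\delta\le1/T$ costs regret of order $\min\{T,\log(1/\delta)\}$.
- **Between Problems B and C.** If some players see the actions of others, $M$ is replaced by the number of connected components of the observation graph.

Section II gives the model and Section III the results. Section IV applies them to the experimental setting of [1], and Section V covers related work. Proofs are in the appendix.

## II. Problem Statements

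### A. Multi-Agent DCM Bandits

Logarithms are natural unless a base is shown. The joint items form the set $E=[L]^M$, with $L\ge2$ and $K\le N=L^M$. An *instance* is a vector of attraction probabilities $w\in(0,1)^E$. Slot $k$ has termination probability $v_k\in(0,1]$, and we write $\kappa=\min_kv_k/\max_kv_k$.

In each round, player $i$ chooses a *word* $(a^i_1,\dots,a^i_K)\in[L]^K$. As in the worked example of [1], a word may repeat a symbol. The words form the list $A=(\mathbf a_1,\dots,\mathbf a_K)$, where $\mathbf a_k=(a_k^1,\dots,a_k^M)$. The list is *valid* if its joint items are distinct. The valid lists are the $N!/(N-K)!$ rankings of [1].

A user who reaches slot $k$ clicks with probability $w(\mathbf a_k)$. After a click, the user terminates with probability $v_k$. The expected reward of a valid list is

$$f(A,w)=1-\prod_{k=1}^K\bigl(1-v_kw(\mathbf a_k)\bigr).$$

Let $f^\star(w)$ be its maximum over valid lists. The regret $R_T(w)$ is $Tf^\star(w)$ minus the expected total reward. An invalid list may produce any feedback and any expected reward in $[0,f^\star(w)]$.

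A player's feedback is a fixed function of the clicked slots and the terminating slot. Our impossibility results allow any such function. Our algorithms assume only that it reveals whether the first slot was clicked.

- **Problem A.** Actions are hidden, and all players observe the same session.
- **Problem B.** Actions are visible, and the players observe independent sessions.
- **Problem C.** Actions are hidden, and the players observe independent sessions.

### B. Duplicate-Free Protocols

A protocol is agreed before play. It may depend on $T$ and $v$, and it may use shared and private randomness.

**Definition 1.** A protocol is *$\delta$-valid* if, on every instance, the probability that it shows an invalid list within $T$ rounds is at most $\delta$. It is *valid* if it is $0$-valid. The *optimal fraction* is

$$\rho=\sup\ \inf_w\ \liminf_{T\to\infty}\left(1-\frac{R_T(w)}{Tf^\star(w)}\right),$$

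where the supremum is over choices of a valid protocol for each horizon.

## III. Main Results

### A. Problem C: Linear Regret

**Example 2.** Let $M=K=2$. Suppose player 1 believes that the best list is $((1,1),(1,2))$, while player 2 believes that it is $((1,1),(2,1))$. Each plays the word $(1,1)$, so the user sees the item $(1,1)$ twice. To exclude this, one player must give up repeated symbols in that round, whatever it has observed. One of the two lists is then out of reach.

For each player $i$, sort $E$ by increasing $i$-th coordinate, breaking ties arbitrarily. Let $S^i$ be the first $K$ items. Let $w^i$ be any instance in which every item of $S^i$ is strictly more attractive than every item outside it. Let $g>0$ be the least value of $f^\star(w^i)-f(A,w^i)$ over all $i$ and all valid lists $A$ whose set of items is not $S^i$.

**Theorem 3.** *Let $M\ge2$ and $2\le K\le L^M-2$. Every valid protocol for Problem C satisfies*

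$$\sum_{i=1}^MR_T(w^i)\ge gT.$$

The range of $K$ cannot be enlarged in general. For $K=1$ every list is valid. For $K\ge L^M-1$, the players can reach every $K$-set by permuting their own symbols in one fixed list. This preserves validity and suffices when $\kappa=1$.

### B. Problem C: The Optimal Fraction of Reward

Let $\sigma_M(\theta)$ be the probability that a uniform point of the simplex $\{z\in\mathbb R_{\ge0}^M:\sum_iz_i=1\}$ has all coordinates at most $\theta$. For $M\ge2$ it is continuous, positive for $\theta>1/M$, and equal to $1$ for $\theta\ge1$.

**Theorem 4.** *Fix $M\ge2$. Let $K\to\infty$ with $\kappa$ bounded away from zero and $\min\{1,\log L/\log K\}\to\theta\in(1/M,1]$. Put*

$$\Phi=\frac1{\sigma_M(\theta)}\left(\frac{(M-1)\log\log K}{\log K}\right)^{M-1}.$$

*In Problem C,*

$$(\kappa-o(1))\,\Phi\le\rho\le(1+o(1))\,\Phi .$$

*In particular, $\rho=(1+o(1))\Phi$ for equal termination probabilities.*

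In the hard instances, the attractive items form a grid with unknown side lengths. There are order $(\log K)^{M-1}$ shapes of grid. Validity limits the average slot to order $(\log\log K)^{M-1}$ shapes for which it shows an attractive item.

**mTemplate-TopK.** The matching algorithm makes one player responsible for separating each pair of slots. Call a bijection $J:E\to E$ a *tree map* if it preserves, for every two distinct items, the first coordinate in which they differ. Index the slots by a set $H\subseteq E$ of size $K$, and define the list

$$A_J=\bigl(J^{-1}(\mathbf j)\bigr)_{\mathbf j\in H}.$$

The displayed list stays valid even if every player uses a different tree map (Lemma 11).

Call $H$ an *$r$-template* if every $K$-set $S\subseteq E$ has a finite sequence $\mathcal J(S)$ of tree maps such that each item of $S$ is sent into $H$ by at least a fraction $r$ of them. The algorithm uses no randomness and no knowledge of $v$.

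> **Algorithm 1: `mTemplate-TopK` (player $i$)**
>
> **Require:** horizon $T$, template $H$, sequences $\mathcal J(S)$.
>
> 1. For each $\mathbf e\in E$, play a prearranged valid list beginning with $\mathbf e$ for $\lceil\log^2T\rceil$ rounds. Let $\widehat w^i(\mathbf e)$ be the first-slot click rate.
> 2. Find the lexicographically first valid list $(\mathbf e_1,\dots,\mathbf e_K)$ such that $\widehat w^i(\mathbf e_k)\ge\widehat w^i(\mathbf e)-2/\sqrt{\log T}$ for all $k$ and all $\mathbf e\notin\{\mathbf e_1,\dots,\mathbf e_k\}$. Let $\widehat S^i$ be its set of items.
> 3. In the remaining rounds, cycle through $J\in\mathcal J(\widehat S^i)$ and play the $i$-th word of $A_J$.

The next result is non-asymptotic and allows any number of players.

**Theorem 5.** *Let $M,K\ge2$ and $\kappa=1$. Put $n=\lfloor\log_2K\rfloor$ and $m=\min\{\lfloor M/2\rfloor,n\}$, and assume $L\ge2^{\lceil n/m\rceil}$. In Problem C,*

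$$\max\left\{\frac1K,\ \frac{e^{-M}}2\Bigl(1+\frac{\log K}M\Bigr)^{-M}\right\}\le\rho\le\sqrt2\,\Bigl(1+\frac{\lfloor n/m\rfloor}4\Bigr)^{-m/2}.$$

Hence $\log(2/\rho)=\Theta(m\log(2n/m))$, with absolute constants. For $M\ge2\log_2K$ we obtain $\rho\le2K^{-0.16}$, even if each player has only two items.

### C. Problem C: Rare Duplicates

Let $\Delta$ be the smallest gap between consecutive values among the $K+1$ largest attractions. We read $1/0$ as $\infty$.

**Theorem 6.** *Assume the setting of Theorem 3, with $T\ge2$ and $0<\delta\le1/T$.*

*(a) Every $\delta$-valid protocol satisfies $\max_iR_T(w^i)\ge C_1\min\{T,\log(1/\delta)\}$, where $C_1>0$ does not depend on $T$, $\delta$ or the protocol.*

*(b) Some $\delta$-valid protocol satisfies, on every instance,*

$$R_T(w)\le C_2\min\left\{\frac{\log(1/\delta)}{\Delta^2},\ T^{2/3}\log^{1/3}(1/\delta)\right\},$$

*where $C_2$ depends only on $M$ and $L$.*

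The instances $w^i$ can be chosen with $\Delta>0$, so the dependence on $\delta$ is tight. Duplicates can therefore be made polynomially rare at logarithmic cost. Making them exponentially rare already forces linear regret.

### D. Problems A and B, and Partially Observed Actions

To interpolate between Problems B and C, keep the sessions independent and fix a directed graph on the players. After each round, a player sees the words of its in-neighbors. Let $c$ be the number of connected components when directions are ignored.

**Theorem 7.** *(a) For $K<N$, Problems A and B have valid protocols that satisfy the bound of Theorem 6(b) with $\delta=1/T$. In particular, $\rho=1$.*

*(b) Fix an observation graph and let $L\ge K$. If $c=1$, then $\rho=1$. If $c\ge2$, then Theorem 4 holds with*

$$\Phi=\left(\frac{(c-1)\log\log K}{\log K}\right)^{c-1}.$$

For two players, letting just one watch the other raises the optimal fraction from order $\log\log K/\log K$ to $1$.

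## IV. The Experimental Setting of [1]

The experiments in [1] use $L=M=3$ and $K=2$, with independent attractions uniform on $[0.1,0.9]$. Our results apply to this setting without simulation.

**Random instances.** Under this prior, there is positive probability that $w>0.6$ on $S^i$ and $w<0.4$ elsewhere. On these events $g$ is bounded below. Averaging Theorem 3 over them shows that every valid protocol for Problem C has linear Bayesian regret.

**Worst-case instances.** Let $K=2$, and let $S$ consist of $(1,\dots,1)$ and the item obtained by changing a uniformly random coordinate to $2$. In a valid box (Appendix A), some player never repeats a symbol. Both items of $S$ can be shown only if they differ in that player's coordinate. Lemma 9 gives $\rho\le(1+\kappa/M)/(1+\kappa)$, which is at most $3/4$ in both termination regimes of [1].

## V. Related Work

**Click-model bandits.** Gap-dependent lower bounds for a single agent appear in [2], [3]. Vial et al. [4] determine the minimax rate of cascading bandits up to logarithms. Like theirs, our hardest instances have small attractions. These bounds measure the cost of estimation and are sublinear in $T$.

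**Decentralized and multiplayer bandits.** The three information structures come from [5], [6], and [1] is the closest work to ours. Xu, Nguyen and Chang [7] study top-$K$ identification under these structures and report a constant-factor price for full asymmetry. They pull one joint arm per round, so distinctness does not arise. In the collision model, [8], [9] obtain $\widetilde O(\sqrt T)$ regret while avoiding collisions with high probability. Theorem 6(b) adapts signaling through rewards from [10], [11]. Theorem 7 uses signaling through actions, as in [1], [6].

**Coordination and universal trees.** Lemma 8 is a rectangle argument of the kind used in communication complexity [12]. It parallels the impossibility of coordinated attack [13] and its quantitative version [14].

Universal trees of bounded height are studied in [15], [16]. The recursion in the lower bound of [16] counts the set $\{\mathbf j:\prod_ij_i\le Q\}$ on which our templates are based. Embedding whole trees in this set gives the lower bound of Theorem 5, but for fixed $M$ it yields only order $(\log K)^{1-M}$. Theorem 4 needs random partial embeddings of larger trees, and a converse covering protocols with no tree structure. Labeling a symbol by its first appearance in a random sequence is an idea from channel simulation [17], [18].

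To our knowledge, the cost of keeping a jointly constructed ranking valid has not been studied before.

## VI. Conclusion

Hidden actions and private feedback each permit sublinear regret with valid lists. Together they force linear regret, and for a fixed team the attainable fraction of reward is of order $(\log\log K/\log K)^{M-1}$. A sublinear regret guarantee for Problem C must therefore allow duplicates, and Theorem 6 says how rare they can be.

**Open problems.** For unequal termination probabilities, the bounds of Theorem 4 differ by the factor $\kappa$. We do not know the optimal fraction when $v_k$ decays quickly. When $M$ is proportional to $\log K$, Theorem 5 gives $\rho=K^{-\Theta(1)}$ but does not identify the exponent.

## Appendix

### A. Important Lemmas

A *box* is a product $\mathcal B=\mathcal B^1\times\dots\times\mathcal B^M$ of nonempty sets of words. It is *valid* if all its lists are valid. Given $A^1,\dots,A^M\in\mathcal B$, their *hybrid* takes player $i$'s word from $A^i$. The hybrid also lies in $\mathcal B$.

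Since attractions lie in $(0,1)$, the finite set $\mathcal O$ of possible feedback values is the same for all instances and all valid lists. Collect all of a protocol's randomness, shared and private, in a seed $\omega$. In Problem C, player $i$'s word in round $t$ is a function of $\omega$ and its own feedback history. Let $\mathcal B^i_t(\omega)$ be the set of its values over all histories in $\mathcal O^{t-1}$, and put $\mathcal B_t(\omega)=\prod_i\mathcal B_t^i(\omega)$. These boxes do not depend on the instance.

**Lemma 8.** *Fix an instance. Let $\gamma\in(0,1/2]$ be a lower bound on the probability of each value of $\mathcal O$ under each valid list. For $\tau\le T$, let $\Omega_\tau$ be the event that $\mathcal B_1(\omega),\dots,\mathcal B_\tau(\omega)$ are valid. Every $\delta$-valid protocol satisfies*

$$\Pr(\Omega_\tau^c)\le\delta\gamma^{-M(\tau-1)}.$$

*On $\Omega_\tau$, under every instance, the list in round $t\le\tau$ almost surely lies in $\mathcal B_t(\omega)$.*

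*Proof.* While the earlier lists are valid, all histories lie in $\mathcal O^{t-1}$, so the next list lies in $\mathcal B_t(\omega)$. Induction gives the last claim.

Fix $\omega\notin\Omega_\tau$, and take the first $t$ for which $\mathcal B_t(\omega)$ is not valid. Choose $M$ histories that together produce an invalid list in round $t$. All earlier lists are valid, and the sessions are independent given the list. So these histories occur jointly with probability at least $\gamma^{M(t-1)}$. Averaging over $\omega$ gives $\delta\ge\Pr(\Omega_\tau^c)\gamma^{M(\tau-1)}$. ∎

**Lemma 9.** *Let $S\subseteq E$ be a random set of fixed size $s\ge1$. Let $V$ be the sum of the $\min\{s,K\}$ largest termination probabilities. In Problem C, $\rho\le W/V$, where*

$$W=\max_{\mathcal B\text{ valid}}\ \mathbb E_S\ \max_{A\in\mathcal B}\sum_{k:\,\mathbf a_k\in S}v_k .$$

*Proof.* For small $\eta>0$, let $w_S$ equal $\eta$ on $S$ and $\eta^2$ elsewhere. Then

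$$f(A,w_S)\le\eta\sum_{k:\,\mathbf a_k\in S}v_k+K\eta^2,\qquad f^\star(w_S)\ge\eta V-K^2\eta^2.$$

By Lemma 8, a valid protocol plays in valid boxes that are independent of $S$. Hence, for every $T$,

$$\mathbb E_S\left[1-\frac{R_T(w_S)}{Tf^\star(w_S)}\right]\le\frac{W+K\eta}{V-K^2\eta}.$$

Apply Fatou's lemma as $T\to\infty$, and then let $\eta\to0$. ∎

A *shape* is a vector $x\in\mathbb Z_{\ge0}^M$ with $2^{x_i}\le L$ for all $i$. Its grid is $S_x=\prod_i[2^{x_i}]$.

**Lemma 10.** *Choose one list $A_x$ for each shape $x$, all from the same valid box. Let $U_x$ be the set of slots in which $A_x$ shows an item of $S_x$. For any shapes $x^1,\dots,x^M$,*

$$|U_{x^1}\cap\dots\cap U_{x^M}|\le2^{x^1_1+\dots+x^M_M}.$$

*Proof.* In each slot of the intersection, the hybrid of $A_{x^1},\dots,A_{x^M}$ shows an item of $\prod_i[2^{x^i_i}]$. These items are distinct. ∎

**Lemma 11.** *With an $r$-template, Algorithm 1 is valid. On each fixed instance it earns at least $\kappa rTf^\star(w)-O(\log^2T)$ in expectation. Hence $\rho\ge\kappa r$.*

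*Proof.* The exploration lists are valid. In a later round, consider two slots $\mathbf j\ne\mathbf j'$ of $H$ that first differ in coordinate $i$. Whichever tree map $J$ player $i$ uses, $J^{-1}(\mathbf j)$ and $J^{-1}(\mathbf j')$ differ in coordinate $i$. The two displayed items are therefore distinct.

By Hoeffding's inequality, with probability at least $1-2MN/T^2$ all estimates are within $1/\sqrt{\log T}$ of the truth. Take $T$ so large that $4/\sqrt{\log T}$ is below every positive difference of attractions. The lists that qualify in Step 2 are then exactly the lists of $K$ most attractive items in nonincreasing order. So all players select the same top-$K$ set $S$, even if there are ties.

Let $(\mathbf e_1,\dots,\mathbf e_K)$ be an optimal arrangement of $S$. Put $u_k=v_kw(\mathbf e_k)$ and $\beta_k=u_k\prod_{l<k}(1-u_l)$, so that $\sum_k\beta_k=f^\star(w)$. A valid list that contains the items $\mathbf e_k$, $k\in I$, in any slots has reward at least

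$$1-\prod_{k\in I}(1-\kappa u_k)=\sum_{k\in I}\kappa u_k\prod_{l\in I,\,l<k}(1-\kappa u_l)\ge\kappa\sum_{k\in I}\beta_k .$$

The list $A_J$ contains $\mathbf e$ exactly when $J(\mathbf e)\in H$. So the average reward over a cycle is at least $\kappa rf^\star(w)$. Exploration, the failure event and one incomplete cycle cost $O(\log^2T)$. ∎

We construct tree maps as follows. For each prefix $u\in[L]^{i-1}$, $1\le i\le M$, choose a permutation $J_u$ of $[L]$, and set

$$J(\mathbf e)_i=J_{(e_1,\dots,e_{i-1})}(e_i).\tag{1}$$

Every such $J$ is a tree map. For $S\subseteq E$, we write $S[u]$ for the items of $S$ that begin with $u$.

### B. Proof of Theorem 3

We claim that no valid box contains an arrangement of each of $S^1,\dots,S^M$. Suppose one does, and let $Z$ be the set of items in the hybrid of these arrangements. Then $|Z|=K$, and coordinate $i$ has the same multiset of values in $Z$ as in $S^i$. Put $P=L^{M-1}$.

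If $K\le P$, every coordinate of every item of $Z$ equals $1$. This contradicts $K\ge2$.

If $K>P$, then $Z$ contains all $P$ items with first coordinate $1$. So the value $L$ occurs in the second coordinate of $Z$, and hence in that of $S^2$. This forces $K>(L-1)P$. In every coordinate of $Z$, each value below $L$ therefore occurs $P$ times. Thus $Z$ contains every item except possibly $(L,\dots,L)$, which contradicts $K\le N-2$.

By the claim and Lemma 8, for each $\omega\in\Omega_\tau$ and each $t\le\tau$, round $t$ loses at least $g$ on one of the instances $w^i$. No round has negative regret, so every protocol satisfies

$$\sum_iR_T(w^i)\ge g\,\tau\Pr(\Omega_\tau).\tag{2}$$

For a valid protocol, $\Pr(\Omega_T)=1$. ∎

### C. Proof of Theorem 4

Write $\sigma=\sigma_M(\theta)$.

**Upper bound.** Let $n=\lceil\log_2K\rceil$, and let $\mathcal X$ be the set of shapes with $\sum_ix_i=n$. A uniform nonnegative integer vector with sum $n$, divided by $n$, converges in law to a uniform point of the simplex. Hence

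$$|\mathcal X|=(\sigma+o(1))\frac{n^{M-1}}{(M-1)!}.$$

Apply Lemma 9 to $S_x$ with $x$ uniform in $\mathcal X$. Since $|S_x|=2^n\ge K$, we have $V=\sum_kv_k$. Take a maximizing box and maximizing lists $A_x$, and let $X_k=\{x\in\mathcal X:k\in U_x\}$ be the set of shapes served by slot $k$. Then

$$\rho\le\frac{\sum_kv_k|X_k|}{V|\mathcal X|}.\tag{3}$$

For each slot with $X_k\ne\emptyset$, let $y(k)$ be the coordinatewise minimum of $X_k$, and put $d(k)=n-\sum_iy_i(k)\ge0$. An integer vector with sum $n-d$ lies below exactly

$$b(d)=\binom{d+M-1}{M-1}\le(d+1)^{M-1}$$

integer vectors with sum $n$. Thus $|X_k|\le b(d(k))$.

We now count the slots with $d(k)=d$. For each of them, choose witnesses $x^1,\dots,x^M\in X_k$ with $x^i_i=y_i(k)$. There are at most $(n+1)^{M-1}$ possibilities for $y(k)$, and then at most $b(d)^M$ for the witnesses. By Lemma 10, at most $2^{n-d}$ slots share the same witnesses. Therefore

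$$\sum_{k:\,d(k)=d}|X_k|\le(n+1)^{M-1}b(d)^{M+1}2^{n-d}\le2K(n+1)^{M-1}(d+1)^{M^2}2^{-d}.$$

Let $D=\lceil(M-1)\log_2n+\sqrt{\log_2n}\,\rceil$. Summing over $d>D$ gives

$$\sum_{k:\,d(k)>D}|X_k|=O\bigl(KD^{M^2}2^{-\sqrt{\log_2n}}\bigr)=o(K).$$

Every other slot has $|X_k|\le b(D)$. Since $\max_kv_k\le V/(\kappa K)$, inequality (3) yields

$$\rho\le\frac{b(D)+o(1)}{|\mathcal X|}=\frac{1+o(1)}\sigma\left(\frac{(M-1)\log_2n}n\right)^{M-1}=(1+o(1))\Phi .$$

**The template.** Fix $\varepsilon\in(0,1/2)$ and put

$$h=\log K,\qquad\lambda=(M-1)\log h,\qquad Q=(1-\varepsilon)\frac{(M-1)!\,K}{\sigma h^{M-1}}.$$

For large $K$ we have $\lambda^MQ\le K$. Also,

$$\log(K/Q)=\lambda+O(1),\qquad\frac QK\cdot\frac{\lambda^{M-1}}{(M-1)!}=(1-\varepsilon)\Phi.\tag{4}$$

Define two sets of vectors of $M$ positive integers:

$$H_1=\Bigl\{\mathbf j:\prod_ij_i\le Q\Bigr\},\qquad H_2=\Bigl\{\mathbf j:\prod_ij_i\le\lambda^MQ,\ \ \min_ij_i\le h^M\Bigr\}.$$

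Both are closed under decreasing a coordinate.

To count $H_2$, choose a coordinate that is at most $h^M$, and sum over it and $M-2$ others. The last coordinate has at most $\lambda^MQ$ divided by their product possible values. Thus

$$|H_2|\le M\lambda^MQ\,(1+M\log h)(1+h)^{M-2}=o(K).$$

Every $\mathbf j\in(H_1\setminus H_2)\cap E$ has all coordinates at least $2$. Its unit cube $\prod_i(j_i-1,j_i]$ lies in $\{z\in[1,L]^M:\prod_iz_i\le Q\}$. Substituting $s=\sum_i\log z_i$, we find that this region has volume

$$\int_0^{\log Q}e^s\frac{s^{M-1}}{(M-1)!}\,\sigma_M\!\Bigl(\frac{\log L}s\Bigr)ds\le(\sigma+o(1))\frac{Qh^{M-1}}{(M-1)!}=(1-\varepsilon+o(1))K.$$

Here the range $s<\log Q-\sqrt h$ is negligible, and on the remaining range $\sigma_M(\log L/s)\to\sigma$ uniformly. So for large $K$ we can extend $(H_1\cup H_2)\cap E$ to a set $H\subseteq E$ of size exactly $K$.

**A random tree map.** Fix a $K$-set $S$. Independently for each prefix $u$ of length less than $M$ with $S[u]\ne\emptyset$, draw an infinite i.i.d. sequence of symbols with law

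$$p_u(a)=|S[ua]|/|S[u]|.$$

Let $J_u$ rank the symbols by first appearance, placing those of probability zero last in a fixed order. For other prefixes, let $J_u$ be the identity. Define $J$ by (1).

Fix $\mathbf e\in S$ and put $p_i=p_{(e_1,\dots,e_{i-1})}(e_i)$. The product telescopes to $\prod_ip_i=1/K$. Let $G_i$ be the time at which $e_i$ first appears in the sequence of its prefix. The $G_i$ are independent geometric variables with parameters $p_i$, and $J(\mathbf e)_i\le G_i$. Since $J(\mathbf e)\in E$,

$$\Pr[J(\mathbf e)\in H]\ge\Pr[G\in H_1\cup H_2].$$

We bound the right side in two cases. All estimates are uniform in $S$ and $\mathbf e$.

*Case 1: some $p_i\ge h^{-M}$.* For real $z\in[1,1/p_i]$,

$$\Pr[G_i\le z]\ge1-e^{-p_iz/2}\ge p_iz/4.$$

Choose $l$ with $p_l\le K^{-1/M}$. Set $z_l=\lambda^MQ/(Kp_l)$, and set $z_i=1/p_i$ for $i\ne l$. For large $K$, every $z_i$ lies in $[1,1/p_i]$. Their product is $\lambda^MQ$, and one of them is at most $h^M$. By (4), for large $K$,

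$$\Pr[G\in H_2]\ge\prod_i\frac{p_iz_i}4=4^{-M}\lambda^M\frac QK\ge\Phi .$$

*Case 2: all $p_i<h^{-M}$.* Since $1-p\le e^{-p}$, we can couple $G$ with independent standard exponential variables $\xi_i$ so that $G_i\le\lceil\xi_i/p_i\rceil$. Put $q=(1+\varepsilon)^{-M}Q/K$, and consider the event

$$\xi\in[0,\varepsilon]^M,\qquad\varepsilon q\le\prod_i\xi_i\le q .$$

On this event each $\xi_i\ge\varepsilon q$. For large $K$ it follows that $\xi_i/p_i\ge\varepsilon qh^M\ge1/\varepsilon$. Hence $G_i\le(1+\varepsilon)\xi_i/p_i$, and so $\prod_iG_i\le Q$.

The density of $\xi$ on this event is at least $e^{-M\varepsilon}$. A product of $M$ independent uniform variables on $[0,1]$ has density $\log^{M-1}(1/s)/(M-1)!$. Rescaling gives

$$\Pr[G\in H_1]\ge e^{-M\varepsilon}\int_{\varepsilon q}^q\frac{\log^{M-1}(\varepsilon^M/s)}{(M-1)!}\,ds\ge e^{-M\varepsilon}(1-\varepsilon)\,q\,\frac{\log^{M-1}(\varepsilon^M/q)}{(M-1)!}.$$

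By (4), the last expression is $(\alpha_\varepsilon-o(1))\Phi$, where $\alpha_\varepsilon=e^{-M\varepsilon}(1-\varepsilon)^2(1+\varepsilon)^{-M}$.

**Lower bound.** The law of $J$ has finite support and rational probabilities. It is therefore the empirical law of a finite sequence $\mathcal J(S)$. Thus $H$ is an $(\alpha_\varepsilon-o(1))\Phi$-template. Apply Lemma 11 and let $\varepsilon\to0$. ∎

### D. Proof of Theorem 5

**Upper bound.** Write $n=n_1+\dots+n_m$ with each $n_l\in\{\lfloor n/m\rfloor,\lceil n/m\rceil\}$. Draw independent $z_l$ uniformly from $\{0,\dots,n_l\}$. Define a shape by $(x_{2l-1},x_{2l})=(z_l,n_l-z_l)$, with all other coordinates zero. For a maximizing box and lists, Lemma 9 gives $\rho\le2^{-n}\mathbb E|U_x|$.

Let $x'$ be an independent copy of $x$. Apply Lemma 10, taking for each player whichever of $x,x'$ is smaller in its coordinate. This gives $|U_x\cap U_{x'}|\le2^{n-\sum_l|z_l-z_l'|}$. By the Cauchy–Schwarz inequality,

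$$(\mathbb E|U_x|)^2\le K\sum_k\Pr[k\in U_x]^2=K\,\mathbb E|U_x\cap U_{x'}|\le K2^n\prod_l\mathbb E\,2^{-|z_l-z_l'|}.$$

With $s=n_l+1\ge2$,

$$\mathbb E\,2^{-|z_l-z'_l|}=\frac{3s-4+2^{2-s}}{s^2}\le\frac{3s-3}{s^2}\le\frac4{s+3}=\frac1{1+n_l/4}.$$

The second inequality is equivalent to $(s-3)^2\ge0$. Since $K<2^{n+1}$, the upper bound follows.

**Lower bound.** Put $F=e^M(1+\log K/M)^M$ and $Q=\max\{1,\lfloor K/F\rfloor\}$. Let $H_1=\{\mathbf j\in E:\prod_ij_i\le Q\}$. If $Q=1$, then $|H_1|=1$. Otherwise, with $s=1+M/\log K$,

$$|H_1|\le Q^s\Bigl(\sum_{j\ge1}j^{-s}\Bigr)^M\le Qe^M\Bigl(1+\frac1{s-1}\Bigr)^M=QF\le K.$$

Extend $H_1$ to a $K$-set $H\subseteq E$.

Given a $K$-set $S$, choose a uniform $Q$-subset $S'$. Let $J_u$ rank the symbols $a$ by decreasing $|S'[ua]|$, and define $J$ by (1). The symbol of rank $j$ accounts for at most a fraction $1/j$ of $S'[u]$. Hence $\prod_iJ(\mathbf e)_i\le Q$ for every $\mathbf e\in S'$. So $H$ is a $Q/K$-template, and $Q/K\ge\max\{1/K,1/(2F)\}$. Apply Lemma 11. ∎

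### E. Proof of Theorem 6

**Part (a).** Take $\gamma$ from Lemma 8 for the instance $w^1$, and put

$$\tau=\min\left\{T,\ 1+\left\lfloor\frac{\log(1/\delta)}{2M\log(1/\gamma)}\right\rfloor\right\}.$$

Then $\Pr(\Omega_\tau)\ge1-\sqrt\delta\ge1-2^{-1/2}$. Apply (2).

**The protocol for part (b).** Let $\Lambda=\log(2MT/\delta)=O(\log(1/\delta))$. If $\Lambda>T$, any fixed valid list meets the bound, so assume $\Lambda\le T$. Phase $\ell\ge1$ has accuracy $\varepsilon=2^{-\ell}$ and consists of blocks of $\lceil\Lambda/(2\varepsilon^2)\rceil$ rounds. The last phase $\ell^\star$ is the first with $2^{-\ell}\le(\Lambda/T)^{1/3}$. For each $\mathbf e$, fix a valid list $A(\mathbf e)$ beginning with $\mathbf e$.

A *channel* of player $i$ is a pair $(\mathbf e,\mathbf e')$ that differs only in coordinate $i$. Sending a bit takes two blocks, both scheduled with $A(\mathbf e)$. To send $1$, player $i$ exchanges the symbols $e_i$ and $e_i'$ throughout its word in the second block. This gives a valid list beginning with $\mathbf e'$. A player reads $1$ if its first-slot click rates in the two blocks differ by more than $4\varepsilon$.

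Each phase proceeds as follows.

1. Play one block of each $A(\mathbf e)$ to obtain estimates $\widehat w^i$. Player $i$ is *ready* if $\ell=\ell^\star$, or if all consecutive gaps among its $K+1$ largest estimates exceed $2\varepsilon$.
2. Each channel, in a fixed order, carries one bit. Its owner $i$ sends $1$ exactly when it is ready and $|\widehat w^i(\mathbf e)-\widehat w^i(\mathbf e')|>10\varepsilon$.
3. At the first $1$, the owner sends its empirically optimal valid list over that channel in $\lceil K\log_2N\rceil$ bits. Everyone then plays this list until round $T$.

If phase $\ell^\star$ ends without a $1$, the players use a fixed valid list.

**Validity.** Call a completed block *accurate* if every player's first-slot click rate is within $\varepsilon$ of its mean. While all blocks are accurate, a $0$ produces an observed difference of at most $2\varepsilon$. A $1$ is sent only over a channel with true difference above $8\varepsilon$, so it produces an observed difference above $6\varepsilon$. All bits are thus read correctly, and all lists are valid.

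Given an accurate past, Hoeffding's inequality shows that the next block is inaccurate with probability at most $2Me^{-\Lambda}=\delta/T$. There are at most $T$ blocks, so the protocol is $\delta$-valid. Failure adds at most $\delta T\le1$ to the regret.

**Regret.** Assume that all blocks are accurate. Phases $1,\dots,\ell$ take $O(\Lambda4^\ell)$ rounds. A list sent before phase $\ell^\star$ is optimal. A list sent in phase $\ell^\star$ loses at most $2K\varepsilon$ per round, because $|f(A,w)-f(A,\widehat w^i)|\le K\varepsilon$ for every valid $A$.

If nothing is sent in phase $\ell^\star$, every channel has true difference at most $12\varepsilon$. Any two items are joined by at most $M$ channels, so every valid list loses at most $12MK\varepsilon$ per round. In all cases the regret is

$$O(\Lambda4^{\ell^\star}+T2^{-\ell^\star})=O(T^{2/3}\Lambda^{1/3}).$$

If $\Delta>0$, some channel has true difference at least $\Delta/M$. Let $\ell_0$ be the first phase with $2^{-\ell_0}<\Delta/(12M)$. If this phase is reached, that channel's owner is ready and its estimated difference exceeds $10\varepsilon$, so a list is sent. When $\ell_0<\ell^\star$, the regret is therefore $O(\Lambda/\Delta^2)$. Otherwise $\Delta=O((\Lambda/T)^{1/3})$, and the displayed bound is already $O(\Lambda/\Delta^2)$. ∎

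### F. Proof of Theorem 7

**Part (a).** Run the protocol of Appendix E with $\delta=1/T$. Its analysis needs only $K<N$. In Problem A, each player computes every bit from the common feedback. In Problem B, each player reads it from the sender's word. No bit is ever misread, so every list is valid even if the estimates are inaccurate. The regret analysis is unchanged.

**Part (b), upper bound.** Let $c\ge2$, and merge each component into one player who receives all its members' feedback. Given the seed, this player can reconstruct every word its members observe. We obtain Problem C with $c$ players, each having an alphabet of size at least $K$.

The proofs of Lemmas 8–10 do not require equal alphabets or equal feedback sets. So the upper bound of Appendix C applies with $c$ players, grids of side at most $K$, and $\theta=1$.

**Part (b), lower bound.** All players run Steps 1 and 2 of Algorithm 1. Each then announces its list in $\lceil K\log_2N\rceil$ rounds. To send $1$, it exchanges the first symbol of its word in a fixed valid list with another symbol, throughout the word. Such permutations preserve validity even when several players apply them at once.

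A player who sees an announcement different from its own plays $(1,\dots,K)$ in all remaining rounds. If anyone does this, every later list is valid. If no one does, the announcements agree along every edge, and hence within every component. As in Lemma 11, on each fixed instance all players select the same correct list with probability $1-o(1)$.

If $c=1$, the players who see no disagreement arrange their selected items in the order of the termination probabilities. This gives $\rho=1$.

If $c\ge2$, they play their parts of Step 3, with each component treated as one player. Number each component's alphabet from $1$, and use the template $H\subseteq[K]^c$ of Appendix C with $(M,L)$ replaced by $(c,K)$. Construct the random tree maps on the full alphabets. A prefix has at most $K$ extensions in a $K$-set $S$, so these maps send $S$ into $[K]^c$. The estimates of Appendix C and the proof of Lemma 11 then apply unchanged, giving $\rho\ge(\kappa-o(1))\Phi$. ∎
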